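\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1 ---}}

\title{Entity Resolution among Many Peers\\ gets a Minimax Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that a data holder with labels links its records to those of $K$ other peers, each holding further features, in order to train a Ridge-regularized linear classifier. Each peer gets a fraction $\eta$ of its links wrong. Nock et al.\ bounded the resulting drift of the classifier for $K=1$, quadratic losses and strong regularization. With many peers the problem changes: once $K\eta\geq 1$, every linked example may be wrong.

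We determine the smallest drift that any learner can guarantee, for any number of peers and any rate and magnitude of mistakes. The bounds apply to every convex loss. They match up to constants depending on the loss and the regularization, unless the loss is roughest exactly at the extreme attainable margins. For mistakes of unrestricted magnitude, the optimal drift is $\min\{\sqrt K\eta,\sqrt\eta\}$ for smooth losses and $\min\{K\eta,K^{1/4}\eta^{1/2},\eta^{1/4}\}$ for the hinge loss, so it vanishes with $\eta$ uniformly in $K$. Minimizing a quadratic loss directly on the linked data is not optimal, and can have constant drift with $1/\eta$ peers. One linear program, which repairs the linked data without reference to the loss, restores the optimal rate. We also show that, for smooth losses, avoiding matches across classes improves the rate exactly when $K\xi^2$ is small, where $\xi$ is the distance between confused records.
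\end{abstract}

\section{Introduction}

Organisations that serve the same population usually record different things about it. Training one model on all their features is known as \textit{federated learning} on \textit{vertically partitioned} data. It starts with \textit{entity resolution}, which decides which rows of the different tables describe the same entity \cite{christen}. Identifiers are noisy, so some examples given to the learner are assembled from the records of different entities.

The effect of these mistakes on a classifier was analyzed by Nock et al.\ \cite{nock18}, following \cite{hardy}; see also the later version \cite{nock21}. They consider two peers, $m$ examples and a Ridge-regularized quadratic (``Taylor'') loss. The mistakes consist of $T$ swaps of magnitude $\xi_0$, of which $T_+$ cross the classes. Take observations in the unit ball and regularization satisfying their calibration assumption. Their main theorem \cite[Section 4]{nock18} compares the learned classifier $\hat\theta$ with the ideal one $\theta^*$, and reads
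\begin{equation}\label{eq:nock}
\|\hat\theta-\theta^*\|\ \leq\ \frac{\xi_0T^2}{m}\left(\|\theta^*\|+\frac{\sqrt{\xi_0}}{4}\cdot\frac{T_+}{T}\right).
\end{equation}
Classical tools remove part of the slack in (\ref{eq:nock}). Regularized convex risk minimization is stable under the replacement of examples \cite{be,cxz}, so the drift is at most proportional to the fraction of damaged rows. This gives $O(T/m)$ for two peers, and we regard that bound as the baseline to beat.

The baseline ignores the magnitude of the mistakes and degrades quickly with the number of peers. If each of $K$ peers mislinks $1\%$ of the rows, it says nothing from $K=100$ on. Inexact linkage among many parties has received algorithmic attention \cite{fedsim,fet}, but we know of no counterpart to (\ref{eq:nock}) for it. Moreover, these bounds concern one particular learner, which trusts the linked table. This leads to the question:
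\begin{center}
``\textit{how close to the ideal classifier can \textbf{any} learner get, when all peers make mistakes?}''
\end{center}
Neighbouring work addresses different settings. Regression on linked files assumes a model for the links or the responses \cite{ll,sbd}. The recent distribution-free guarantees of Chen et al.\ \cite{cgkk} concern two tables whose hidden matching is independent of the sample. A budget of errors per peer is a form of cellwise contamination \cite{avyz}. For such budgets, Liu et al.\ \cite{liu} prove a lower bound of order $\eta\sqrt d$ for estimating a Gaussian mean in dimension $d$, and they advocate repairing data before estimation, using low-rank structure. Our data have no structure beyond bounded norm, and our mistakes may depend on the data arbitrarily.

\head{Our contribution} We answer the question with upper and lower bounds.
\begin{itemize}
\item[(i)] We express the optimal drift through the number of peers, the rate and magnitude of mistakes, and the modulus of continuity of the derivative of the loss (Theorem \ref{th:main}). The loss is any convex function and the regularization is any positive definite one. For support vector machines we also obtain the sharp dependence on the regularization (Theorem \ref{th:svm}).
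\item[(ii)] We attain this drift with a polynomial-time repair of the linked table, the same for all losses. Without it, the learner analyzed in (\ref{eq:nock}) loses a factor that can reach $\sqrt K$ (Theorem \ref{th:plain}).
\item[(iii)] For the finer model of mistakes used in \cite{nock18}, we find the optimal dependence on the proportion of swaps across classes, for smooth losses and for losses with a kink (Theorem \ref{th:local}). Respecting the classes, as recommended there, improves the rate for smooth losses up to a threshold number of peers. It never improves the rate when there is a kink.
\end{itemize}

Section \ref{sec:defs} sets up the problem and Section \ref{sec:loss} isolates the relevant property of a loss. Sections \ref{sec:main} and \ref{sec:local} state the bounds on the drift, and Section \ref{sec:cons} draws their consequences for learning. Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

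\section{Definitions}\label{sec:defs}

\head{Supervised learning, losses} Norms are Euclidean, and $\av{a_i}=\frac1m\sum_{i=1}^m a_i$. The ideal sample is $S=\{(x_i,y_i)\}_{i=1}^m$, with $y_i\in\{-1,1\}$. A bound on the observations is known, and we scale so that $\|x_i\|\leq1$. For $F:\R\to\R$, $\gamma>0$ and $\Gamma$ symmetric positive definite, let
\[
\ell(S,\theta)=\av{F(y_i\theta^\top x_i)}+\gamma\theta^\top\Gamma\theta,\qquad \lambda=2\gamma\lambda_{\min}(\Gamma).
\]
Except in Theorem \ref{th:local}(a), $F$ is convex. It need not be differentiable, and $\partial F$ is its subdifferential. A \textit{Taylor loss} is $F(z)=c_0+c_1z+c_2z^2$. We write $\theta(S)$ for the minimizer of $\ell(S,\cdot)$ and call $\theta^*=\theta(S)$ the \textit{ideal classifier}.

\head{Federated learning} Each observation is split into blocks, $x_i=(x_i^0,\dots,x_i^K)$, with $K\geq1$. Peer $0$, the \textit{anchor}, holds block $0$ and the labels. Entity resolution with peer $k\geq1$ produces an unknown permutation $\pi_k$ of the rows. We call $(\pi_1,\dots,\pi_K)$ the \textit{linkage}. The learner receives
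\[
\hat S=\{(\hat x_i,y_i)\}_{i=1}^m,\qquad \hat x_i=(x_i^0,x^1_{\pi_1(i)},\dots,x^K_{\pi_K(i)}).
\]
The \textit{plain learner} returns $\hat\theta=\theta(\hat S)$. A linked observation can have norm $\sqrt{K+1}$, but $\av{\|\hat x_i\|^2}=\av{\|x_i\|^2}\leq1$.

\head{Key parameters of the linkage} We use two descriptions of the mistakes.

\begin{definition}
Let $\eta\in(0,1]$ and $\xi\in(0,2]$. A linkage is \textbf{$(\eta,\xi)$-bounded} if, for each $k\geq1$, we have $\hat x_i^k\neq x_i^k$ for at most $\eta m$ rows, and $\|\hat x_i^k-x_i^k\|\leq\xi$ for all rows.
\end{definition}
The value $\xi=2$ leaves the magnitude unrestricted. The second description adds that only similar records are confused.

\begin{definition}
Let $\xi>0$. A linkage is \textbf{$(\xi,T,T_+)$-local} if $\|\hat x_i^k-x_i^k\|\leq\xi$ for all $i,k$, and the blocks of each peer are rearranged by at most $T$ successive swaps with the following properties. Each swap involves two rows $i,i'$ with $\|x_i-x_{i'}\|\leq\xi$ and exchanges two blocks at distance at most $\xi$. At most $T_+$ of the peer's swaps have $y_i\neq y_{i'}$.
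\end{definition}
For $K=1$, the accuracy assumption behind (\ref{eq:nock}) implies $(\sqrt5\xi_0,T,T_+)$-locality (Appendix, Section \ref{app:local}).

\head{Key parameters for our results} The rates are functions of
\begin{equation}\label{eq:params}
u=\min\{\xi\sqrt K,\sqrt K,\eta^{-1/2}\},\qquad \eps=\eta u,\qquad r=\min\{1,K\eta\}.
\end{equation}
Here $r$ bounds the fraction of damaged rows, and $\eps\leq\sqrt\eta$ will bound the average change of a margin, up to a constant. Two scales of margin changes also matter:
\[
h_-=\eps/r=u\max\{\eta,1/K\},\qquad h_+=\min\{u,1/u\}.
\]
Since $u^2\leq\min\{K,1/\eta\}$, we have $\eps\leq h_-\leq h_+\leq1$.

For $\Gamma=I$, the \textit{minimax drift} is
\[
\M=\inf_{\mathcal A}\ \sup\ \E\,\|\mathcal A(\hat S)-\theta(S)\| .
\]
The infimum is over all learners, possibly randomized and knowing all parameters. The supremum is over all samples, of any size and dimension, and all $(\eta,\xi)$-bounded linkages. For $\rho\in[0,1]$, we define $\M_\rho\leq\M$ by also requiring the linkage to be $(\xi,\eta m,\rho\eta m)$-local. Constants hidden in $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ may depend on the loss, the regularizer and the window $W$ introduced below. They never depend on $K,\eta,\xi,\rho,m$ or the dimension.

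\section{Analyzing losses via the modulus of their derivative}\label{sec:loss}

A loss matters only on the margins that an optimal classifier can produce. Define the \textit{reach}
\[
Z=\sup_{|b|\leq1}t_b,\qquad t_b=\arg\min_{t\in\R}\ \{F(bt)+\lambda t^2/2\}.
\]
It is finite, and it is positive unless $0$ minimizes $F$. For the hinge loss $\max\{0,1-z\}$ with $\lambda\leq1$, it equals $\lambda^{-1/2}$. For a window $W\in[0,\infty]$, let
\begin{align*}
L_W&=\sup\{|\phi|:\phi\in\partial F(z),\ |z|\leq W\},\\
\omega_W(h)&=\sup\{|\phi-\phi'|:\phi\in\partial F(z),\ \phi'\in\partial F(z'),\ |z|,|z'|\leq W,\ |z-z'|\leq h\}.
\end{align*}
Cutting an interval into pieces of length at most $h$ shows that
\begin{equation}\label{eq:subadd}
\omega_W(t)\leq(1+t/h)\,\omega_W(h)\qquad(t\geq0,\ h>0).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $S$ have its observations in the unit ball.

\noindent(a) $\|\theta(S)\|\leq Z$.

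\noindent(b) Let $S'=\{(x_i+d_i,y_i)\}_{i=1}^m$. Suppose that the margins of $\theta(S)$ on $S$ and of $\theta(S')$ on $S'$ lie in $[-W,W]$, with $L_W<\infty$. Put $\Delta=\theta(S')-\theta(S)$ and $\zeta_i=|\theta(S')^\top d_i|$. Then
\[
\lambda\|\Delta\|^2\leq L_W\av{|\Delta^\top d_i|}+\av{\omega_W(\zeta_i)\min\{\zeta_i,\|\Delta\|\}}.
\]
\end{lemma}
(Proof in Appendix, Section \ref{app:basic}.) Part (b) interpolates between the Lipschitz and square-root behaviours of perturbed minimizers that are familiar in optimization \cite{bs}. It involves the errors $d_i$ only through two projections. This is useful because errors made by different peers are orthogonal. Our rates will be expressed through
\begin{equation}\label{eq:psi}
\Psi_W=\sup_{h_-\leq h\leq h_+}\ \min\left\{\frac{\eps\,\omega_W(h)}{h},\ \sqrt{\eps\,\omega_W(h)}\right\}.
\end{equation}
To read this formula, imagine that a fraction $\eps/h$ of the margins move by $h$. The first term is the resulting change in the gradient. The second accounts for the classifier being able to absorb that change by moving.

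\section{Optimal bounds on the deviation from the ideal classifier}\label{sec:main}

Our learner first brings the linked observations back into the unit ball, spreading the corrections as evenly as possible among the peers.

\begin{center}
\fbox{\parbox{0.94\textwidth}{Algorithm \textsc{Repair}$(\hat S,\xi)$ --- For $k\geq1$, let $\check x_i^k$ be the shortest vector within distance $\xi$ of $\hat x_i^k$. Choose $w\in[0,1]^{m\times K}$ minimizing $\max_k\sum_iw_{ik}$, subject to $w_{ik}=0$ whenever $\|\hat x_i\|\leq1$, and to
\[
\|\hat x_i^0\|^2+\sum_{k=1}^K\left((1-w_{ik})\|\hat x_i^k\|^2+w_{ik}\|\check x_i^k\|^2\right)\leq1\qquad\text{for all }i.
\]
Return $\tilde S=\{(\tilde x_i,y_i)\}$, where $\tilde x_i^0=\hat x_i^0$ and $\tilde x_i^k=(1-w_{ik})\hat x_i^k+w_{ik}\check x_i^k$.}}
\end{center}
This is a linear program whose coefficients depend only on $\xi$ and the norms of the blocks. It uses neither $\eta$, nor the labels, nor the loss.

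\begin{lemma}\label{lem:repair}
For an $(\eta,\xi)$-bounded linkage, the program is feasible, $\|\tilde x_i\|\leq1$ for all $i$, and $\tilde x_i\neq x_i$ for at most $rm$ rows. For every unit vector $v$,
\[
\av{|v^\top(\tilde x_i-x_i)|}\leq4\eps,\qquad \av{|v^\top(\tilde x_i-x_i)|^2}\leq8\eps h_+ .
\]
\end{lemma}
(Proof in Appendix, Section \ref{app:repair}.) The first inequality makes $\tilde S$ a strong local contamination of $S$ in the sense of Pittas and Pensia \cite{pp}. It also holds for $\hat S$. The repair adds the bounds on the norms and on the second moment. We can now state our main result, for $\tilde\theta=\theta(\tilde S)$.

\begin{theorem}\label{th:main}
Let $F$ be convex and $\lambda>0$.

\noindent(a) For every sample and every $(\eta,\xi)$-bounded linkage,
\begin{equation}\label{eq:upper}
\|\tilde\theta-\theta^*\|\ \leq\ \frac{4L_Z}{\lambda}\,\eps+\left(1+\frac{8(1+Z)^2}{\lambda}\right)\Psi_Z .
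\end{equation}
(b) For every $W\in(0,Z)$ there is $c=c(F,\lambda,W)>0$ such that, for all $K,\eta,\xi$,
\[
\M\ \geq\ c\,(\eps+\Psi_W).
\]
(c) If $u\geq1$ and $F$ is not affine on $[-W,W]$, the lower bound also holds for $\M_0$, that is, for local mistakes that never cross the classes.
\end{theorem}
(Proof in Appendix, Sections \ref{app:upper} and \ref{app:lower}.) The lower bounds need only two features per peer and hold for every sufficiently large $m$.

The two sides differ only in the window. When $Z>0$, they give
\[
\M\asymp\eps+\Psi_Z
\]
as soon as $\omega_Z(h)\lesssim\omega_W(h)+h$ on $(0,1]$ for some $W<Z$. This holds, for example, if $F'$ is Lipschitz near the two points $\pm Z$, whatever $F$ does elsewhere. For a completely general convex loss, note that rescaling $b$ gives $Z(\lambda')\geq\sqrt{\lambda/\lambda'}\,Z(\lambda)$ for $\lambda'<\lambda$. So the upper rate at $\lambda$ is a lower rate at every smaller $\lambda'$.

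\begin{corollary}\label{cor:rates}
Let $Z>0$. If $F'$ is locally Lipschitz, then $\M\asymp\eps$. If $F$ has a kink (a point of non-differentiability) in $(-Z,Z)$, then $\M\asymp\min\{r,\sqrt\eps\}$. If $\omega_W(h)\asymp\omega_Z(h)\asymp h^\alpha$ on $(0,1]$ for some $W\in(0,Z)$ and $\alpha\in[0,1]$, then
\[
\M\asymp\min\left\{r^{1-\alpha}\eps^\alpha,\ \eps^{1/(2-\alpha)},\ \sqrt{\eps h_+^\alpha}\right\}.
\]
\end{corollary}
(Proof in Appendix, Section \ref{app:cor}.) Once $K\min\{1,\xi^2\}\geq1/\eta$, the last rate equals $\eta^{(1+\alpha)/4}$, and further peers do not increase it. Table \ref{tab} displays the two main cases.

\begin{table}[t]
\centering
\begin{tabular}{lccc}\toprule
& $K\leq\eta^{-2/3}$ & $\eta^{-2/3}\leq K\leq\eta^{-1}$ & $K\geq\eta^{-1}$\\\midrule
Fraction $r$ of damaged rows & $K\eta$ & $K\eta$ & $1$\\
Plain learner, Taylor loss (lower bound) & $K\eta$ & $K\eta$ & $1$\\\midrule
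$\M$: square, logistic, exponential losses & $\sqrt K\eta$ & $\sqrt K\eta$ & $\eta^{1/2}$\\
$\M$: hinge loss, $\lambda<1$ & $K\eta$ & $K^{1/4}\eta^{1/2}$ & $\eta^{1/4}$\\\bottomrule
\end{tabular}
\caption{Order of the drift for mistakes of unrestricted magnitude.}\label{tab}
\end{table}

For support vector machines, the dependence on $\lambda$ can be settled as well.

\begin{theorem}\label{th:svm}
For the hinge loss and $\lambda\leq1/16$, the minimax drift $\M$ is within absolute constant factors of
\[
\min\left\{r\lambda^{-1},\ \sqrt\eps\,\lambda^{-3/4},\ \lambda^{-1/2}\right\},
\]
and the plain learner attains this rate.
\end{theorem}
(Proof in Appendix, Section \ref{app:plain}.) The repair is therefore not always needed. The next theorem shows that it can also be skipped for the logistic loss, but not for Taylor losses.

\begin{theorem}\label{th:plain}
(a) Let $F$ be convex and $L$-Lipschitz on $\R$. For every $(\eta,\xi)$-bounded linkage,
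\[
\|\hat\theta-\theta^*\|\leq\frac{2L}{\lambda}\left(\eps+\min\{r,\sqrt\eps\}\right).
\]
If moreover $F'$ is $B$-Lipschitz, then $\|\hat\theta-\theta^*\|\leq\frac{2L}{\lambda}(1+\frac B\lambda)\,\eps$.

\noindent(b) Let $F$ be a Taylor loss with $c_1\neq0$ and $c_2>0$, and let $\Gamma=I$. For all $K,\eta,\xi$, there are a sample and an $(\eta,\xi)$-bounded, $(\xi,\eta m,0)$-local linkage with $\|\hat\theta-\theta^*\|\gtrsim u\eps$.
\end{theorem}
(Proof in Appendix, Section \ref{app:plain}.) For $\xi\geq1$ we have $u\eps=r$, so counting damaged rows already gives the right order for the plain learner on Taylor losses. The improvement in Theorem \ref{th:main} requires changing the learner. This is relevant to encrypted protocols, which often replace the logistic loss by its Taylor approximation \cite{hardy}: with $1/\eta$ peers, the replacement raises the worst-case drift from order $\sqrt\eta$ to a constant.

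\section{When matching within classes improves the rate}\label{sec:local}

By Theorem \ref{th:main}(c), respecting the classes does not improve the rate when $u\geq1$. For $u<1$, which means $K\xi^2<1$, the answer depends on the loss.

\begin{theorem}\label{th:local}
(a) Let $F$ be $C^2$, not necessarily convex, with $F''\geq-\beta$ for some $\beta\in[0,\lambda)$. Put $N=\|\theta^*\|$. Suppose that $|F'|\leq B_1$ on $[-N,N]$, and that $F''$ is $B_3$-Lipschitz with $|F''|\leq B_2$ on $\{|z|\leq N(1+\xi\sqrt K)\}$. For every $(\xi,T,T_+)$-local linkage,
\[
\|\hat\theta-\theta^*\|\leq\frac{2}{(\lambda-\beta)m}\Big(TK\xi^2\,N(2B_2+B_3N)+T_+\sqrt K\xi\,(B_1+B_2N)\Big).
\]
(b) If $F$ is convex, has a locally Lipschitz second derivative and is not affine on $[-Z,Z]$, then
\[
\M_\rho\asymp\eps\cdot\min\{1,u+\rho\}.
\]
(c) If $F$ is convex with a kink in $(-Z,Z)$, then $\M_\rho\asymp\min\{r,\sqrt\eps\}$ for every $\rho\in[0,1]$.
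\end{theorem}
(Proof in Appendix, Section \ref{app:local}.) For a direct comparison, under the hypotheses of (\ref{eq:nock}) part (a) gives
\begin{equation}\label{eq:compare}
\|\hat\theta-\theta^*\|\leq\frac{7T\xi_0^2\|\theta^*\|+3T_+\xi_0}{m}.
\end{equation}
The term across classes carries $\xi_0$ here and $\xi_0^{3/2}$ in (\ref{eq:nock}). The latter exponent cannot hold for small $\|\theta^*\|$. Indeed, if $\av{y_ix_i}=0$ then $\theta^*=0$, and one swap across classes of two blocks at distance $\xi_0$ gives $\|\av{y_i\hat x_i}\|=2\xi_0/m$. When $c_1\neq0$, the drift is then of order $\xi_0/m$, and this persists for nearby samples by continuity.

\section{Immunity, losses on the ideal data and generalization}\label{sec:cons}

The three consequences that \cite{nock18} draws from (\ref{eq:nock}) carry over to any number of peers. Let $\bar D$ be the right-hand side of (\ref{eq:upper}), and let $\mathcal E=\ell(S,\tilde\theta)-\ell(S,\theta^*)$.

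\begin{corollary}\label{cor:cons}
Let $F$ be convex and the linkage be $(\eta,\xi)$-bounded.

\noindent(a) If $\|x\|\leq1$ and $y\theta^{*\top}x>\bar D$, then $y\tilde\theta^\top x>0$.

\noindent(b) $\mathcal E\leq8ZL_Z\eps$. If $F'$ is locally Lipschitz, then $\mathcal E=O(\eps^2)=O(\min\{K\eta^2\xi^2,\eta\})$.

\noindent(c) Let $S$ be drawn i.i.d.\ from a distribution with $\|x\|\leq1$. With probability at least $1-\delta$, for all $(\eta,\xi)$-bounded linkages at once,
\[
\E_{(x,y)}F(y\tilde\theta^\top x)\leq\ell(S,\theta^*)+\mathcal E+\frac{ZL_Z}{\sqrt m}\left(2+\sqrt{2\ln(1/\delta)}\right).
\]
\end{corollary}
(Proof in Appendix, Section \ref{app:cor}.) For smooth losses, the rate $m^{-1/2}$ thus survives $O(\max\{m^{3/4}K^{-1/2},m^{1/2}\})$ arbitrary mistakes \textit{per peer}. The corresponding guarantee in \cite{nock18} allows $O(m^{1/4})$ swaps between two peers.

\section{Discussion and conclusion}\label{sec:disc}

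The ideal classifier can be approximated even when no linked example is entirely correct. It suffices that each peer is right on most rows. The accuracy that can be reached is set by the roughness of the loss, and one preprocessing step attains it for all convex losses together.

The proof of Theorem \ref{th:main}(a) does not use that the $\pi_k$ are permutations, only that linked blocks have norm at most $1$. It therefore covers many-to-one links, and entities of the anchor that are absent from another peer: their block, whether borrowed from another record or set to zero, counts as one mistake. Here $S$ consists of the true, complete records of the anchor's entities. In this form, the theorem addresses the first open question of \cite{nock18}.

Three points remain open. We have the sharp dependence on $\lambda$ only for the hinge loss. Our bounds need not match when the loss is roughest exactly at $\pm Z$, as for the hinge loss at $\lambda=1$. Finally, for local mistakes with $K\xi^2<1$, we have not determined $\M_\rho$ for losses whose smoothness lies between cases (b) and (c) of Theorem \ref{th:local}.

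\clearpage
\section{Appendix: table of contents}

\noindent Proof of Lemma \ref{lem:basic}\hrulefill Pg \pageref{app:basic}\\
Proof of Lemma \ref{lem:repair}\hrulefill Pg \pageref{app:repair}\\
Proof of Theorem \ref{th:main}, upper bound\hrulefill Pg \pageref{app:upper}\\
Proof of Theorem \ref{th:main}, lower bounds\hrulefill Pg \pageref{app:lower}\\
Proofs of Theorems \ref{th:svm} and \ref{th:plain}\hrulefill Pg \pageref{app:plain}\\
Proof of Theorem \ref{th:local}\hrulefill Pg \pageref{app:local}\\
Proofs of Corollaries \ref{cor:rates} and \ref{cor:cons}\hrulefill Pg \pageref{app:cor}

\subsection{Proof of Lemma \ref{lem:basic}}\label{app:basic}

Write $\theta=\theta(S)$ and $z_i=y_i\theta^\top x_i$. Optimality provides $\phi_i\in\partial F(z_i)$ with
\begin{equation}\label{eq:stat}
2\gamma\Gamma\theta=-\av{\phi_iy_ix_i}.
\end{equation}
(a) Suppose $N=\|\theta\|>0$. Multiplying (\ref{eq:stat}) by $\theta$ gives $\lambda N^2\leq-\av{\phi_iz_i}$, so $\lambda N^2\leq-\phi_iz_i$ for some $i$. Put $b=z_i/N\in[-1,1]$. The strongly convex function $t\mapsto F(bt)+\lambda t^2/2$ has the subgradient $b\phi_i+\lambda N\leq0$ at $N$. Hence $N\leq t_b\leq Z$.

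\noindent(b) Let $z_i',\phi_i'$ be the corresponding quantities for $S'$, and put $a_i=y_i\Delta^\top x_i$, so that $|a_i|\leq\|\Delta\|$. Subtracting the two versions of (\ref{eq:stat}) and multiplying by $\Delta$ gives
\[
\lambda\|\Delta\|^2\leq\av{(\phi_i-\phi_i')a_i}+L_W\av{|\Delta^\top d_i|}.
\]
Consider a row with $(\phi_i-\phi_i')a_i>0$. Monotonicity of $\partial F$ gives $(\phi_i-\phi_i')(z_i'-z_i)\leq0$, and so $a_i(z_i'-z_i)\leq0$. Therefore
\[
\zeta_i=|(z_i'-z_i)-a_i|=|z_i'-z_i|+|a_i|.
\]
It follows that $|\phi_i-\phi_i'|\leq\omega_W(\zeta_i)$ and $|a_i|\leq\min\{\zeta_i,\|\Delta\|\}$. The other rows contribute at most $0$ to the first average. \qed

\subsection{Proof of Lemma \ref{lem:repair}}\label{app:repair}

Since $\|x_i^k-\hat x_i^k\|\leq\xi$, we have $\|\check x_i^k\|\leq\|x_i^k\|$. Setting $w_{ik}=1$ when $\hat x_i^k\neq x_i^k$ and $\|\hat x_i\|>1$, and $w_{ik}=0$ otherwise, is therefore feasible. So an optimal $w$ has $\av{w_{ik}}\leq\eta$ for every $k$. A row with no wrong block has norm at most $1$ and is left unchanged, and at most $rm$ rows have a wrong block.

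Let $X_i$ be a random vector with $X_i^0=x_i^0$, whose block $k\geq1$ equals $\check x_i^k$ with probability $w_{ik}$ and $\hat x_i^k$ otherwise. Then $\tilde x_i=\E X_i$ and $\E\|X_i\|^2\leq1$, so $\|\tilde x_i\|\leq1$. Put
\[
q_{ik}=\Pr[X_i^k\neq x_i^k],\qquad\sigma_{ik}=\E\|X_i^k-x_i^k\|^2,\qquad\bar\xi=\min\{\xi,1\}.
\]
We have $q_{ik}\leq w_{ik}+1[\hat x_i^k\neq x_i^k]$, so $\av{q_{ik}}\leq2\eta$. Both $X_i^k$ and $x_i^k$ lie in the unit ball and within $\xi$ of $\hat x_i^k$, so $\|X_i^k-x_i^k\|\leq2\bar\xi$. Also $\E\|X_i-x_i\|^2\leq4$. Hence
\[
\sum_k\sigma_{ik}\leq4\min\{1,K\bar\xi^2\}=4\min\{1,u^2\}.
\]
Let $d_i=\tilde x_i-x_i$. The Cauchy--Schwarz inequality gives $\|d_i^k\|\leq\sqrt{q_{ik}\sigma_{ik}}$, and then
\[
\av{|v^\top d_i|^2}\leq\av{\sum_k\|v^k\|^2q_{ik}\cdot\sum_k\sigma_{ik}}\leq8\eta\min\{1,u^2\}=8\eps h_+ .
\]
In particular $\av{|v^\top d_i|}\leq\sqrt{8\eta}$. Finally, $\|d_i^k\|\leq2\bar\xi q_{ik}$ gives
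\[
\av{|v^\top d_i|}\leq4\eta\bar\xi\sum_{k\geq1}\|v^k\|\leq4\eta\bar\xi\sqrt K.
\]
The smaller of these two bounds is at most $4\eps$. \qed

\subsection{Proof of Theorem \ref{th:main}, upper bound}\label{app:upper}

Write $D=\|\tilde\theta-\theta^*\|$, $\omega=\omega_Z$ and $\Psi=\Psi_Z$. We may assume $D>\Psi$. Both $S$ and $\tilde S$ lie in the unit ball, so both classifiers have norm at most $Z$, and Lemma \ref{lem:basic}(b) applies with $W=Z$. With Lemma \ref{lem:repair} it gives
\[
\lambda D^2\leq4L_Z\eps D+Q,\qquad Q=\av{\omega(\zeta_i)\min\{\zeta_i,D\}},
\]
where
\[
\av{1[\zeta_i>0]}\leq\eps/h_-,\qquad\av{\zeta_i}\leq4Z\eps,\qquad\av{\zeta_i^2}\leq8Z^2\eps h_+.
\]
By (\ref{eq:psi}), $\eps\omega(h)\leq\Psi\max\{h,\Psi\}$ for $h\in[h_-,h_+]$. We apply (\ref{eq:subadd}) at the point $h$ of this interval nearest to $D$.

\medskip\noindent Case 1 --- $D<h_-$. Then $\Psi<h_-$, and
\[
Q\leq D\,\omega(h_-)\av{1[\zeta_i>0]+\zeta_i/h_-}\leq(1+4Z)D\,\frac{\eps\omega(h_-)}{h_-}\leq(1+4Z)\Psi D.
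\]
Case 2 --- $h_-\leq D\leq h_+$. Since $(1+\zeta/D)\min\{\zeta,D\}\leq2\zeta$,
\[
Q\leq2\omega(D)\av{\zeta_i}\leq8Z\eps\omega(D)\leq8Z\Psi D.
\]
Case 3 --- $D>h_+$. Then
\[
Q\leq\omega(h_+)\av{\zeta_i+\zeta_i^2/h_+}\leq(4Z+8Z^2)\eps\omega(h_+)\leq(4Z+8Z^2)\Psi D.
\]
In all cases $\lambda D\leq4L_Z\eps+8(1+Z)^2\Psi$, which proves (\ref{eq:upper}). \qed

\subsection{Proof of Theorem \ref{th:main}, lower bounds}\label{app:lower}

We use the standard two-point argument: two ideal samples produce the same linked table. We first reduce the task to the construction of a small set of rows, then describe the mistakes made on these rows, and finally choose the rows.

Throughout, the regularizer is $\lambda\|\theta\|^2/2$ and $n=K+1$. Block $k\in\{0,\dots,K\}$ is $\R^2$, with orthonormal basis $e_k,f_k$. Let $E$ be the span of the $e_k$ and $U$ that of the $f_k$. Let $J$ be the reflection that fixes $E$ and negates $U$. Put $v=n^{-1/2}\sum_ke_k$ and $f=n^{-1/2}\sum_kf_k$. The \textit{mass} of a set of rows is its size divided by $m$.

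\subsubsection{Helper Lemma}

A \textit{gadget} is a set $\mathcal G$ of labelled rows in the unit ball, of mass $\nu<1$, together with a linkage among these rows such that the multiset of linked labelled rows is invariant under $J$. Given $N>0$, let
\[
\tau=\arg\min_{t\in U}\ \frac1m\sum_{i\in\mathcal G}F\big(y_i(Nv+t)^\top x_i\big)+\frac\lambda2\|t\|^2 .
\]
By optimality, there are $\phi_i\in\partial F(y_i(Nv+\tau)^\top x_i)$ and $G\in E$ such that
\begin{equation}\label{eq:tau}
\frac1m\sum_{i\in\mathcal G}\phi_iy_ix_i=G-\lambda\tau .
\end{equation}
Put $w=(\lambda Nv+G)/(1-\nu)$.

\begin{lemma}\label{lem:mirror}
(a) Suppose that $w=-\phi x$ for some $x\in E$ with $\|x\|\leq1$ and some $\phi\in\partial F(Nv^\top x)$. Then every learner has expected drift at least $\|\tau\|$ on some sample whose linkage has the same boundedness and locality parameters as that of the gadget.

\noindent(b) If $0<N<Z$, there is $\nu_0=\nu_0(F,\lambda,N)>0$ such that the hypothesis of (a) holds whenever $\nu\leq\nu_0$.
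\end{lemma}
\begin{proof}
(a) Complete the gadget to a sample $S$ with correctly linked copies of $(x,+1)$. At $Nv+\tau$, the objective has the subgradient
\[
G-\lambda\tau-(1-\nu)w+\lambda(Nv+\tau)=0.
\]
So $\theta(S)=Nv+\tau$ and $\theta(JS)=Nv-\tau$. Since $J$ is an isometry of each block, the same permutations form a linkage of $JS$ with the same parameters. It produces $J\hat S$, which is $\hat S$ up to the order of rows. After reordering the rows of $JS$, the learner has identical inputs in the two cases, and the two targets are $2\|\tau\|$ apart.

(b) The objective defining $\tau$ has a subgradient of norm at most $L_Z$ at $0$, so $\|\tau\|\leq L_Z/\lambda$. Hence $\|G\|\leq\nu L_{Z+L_Z/\lambda}$, and $w\to\lambda Nv$ as $\nu\to0$, uniformly over gadgets. Fix $N'\in(N,Z)$. For small $\nu$ we thus have
\[
0<v^\top w\leq\lambda\sqrt{NN'},\qquad\|w\|\leq\sqrt{N'/N}\ v^\top w .
\]
Choose $b'\in[-1,1]$ with $t_{b'}>N'$. Then $b'\phi<-\lambda N'$ for every $\phi\in\partial F(b'N')$, and by convexity for every $\phi\in\partial F(b't)$ with $t\leq N'$. Put $b_1=b'\sqrt{N/N'}$. It follows that $-b_1\phi>\lambda\sqrt{NN'}$ for $\phi\in\partial F(Nb_1)$.

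The graph of $\partial F$ over a segment is connected. So there are $b$ between $0$ and $b_1$, and $\phi\in\partial F(Nb)$, with $-b\phi=v^\top w$. The vector $x=bw/(v^\top w)$ satisfies $v^\top x=b$, $-\phi x=w$ and $\|x\|\leq1$.
\end{proof}

\subsubsection{Slices}

Let $P,H\in\R^{2n}$, let $j$ be an integer with $1\leq j\leq n/2$, and put $\kappa=j/n$. The \textit{slice} from $P$ to $H$ has one row $x_A$ for each $j$-element set $A\subseteq\{0,\dots,K\}$, with
\[
x_A^k=H^k\quad(k\in A),\qquad x_A^k=P^k\quad(k\notin A).
\]
Peer $k\geq1$ swaps its blocks within each pair of rows $\{A,A\triangle\{0,k\}\}$ such that $A$ contains exactly one of $0$ and $k$. This linkage has three properties.
\begin{itemize}
\item[(S1)] The linked row $A$ equals $H$ if $0\in A$, and $P$ otherwise. The first case covers a fraction $\kappa$ of the rows. The average row is $(1-\kappa)P+\kappa H$, before and after linkage.
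\item[(S2)] The swaps of one peer are disjoint and involve at most a fraction $2\kappa$ of the rows.
\item[(S3)] A swap of peer $k$ exchanges $H^k$ and $P^k$, between two rows whose squared distance is $\|H^0-P^0\|^2+\|H^k-P^k\|^2$.
\end{itemize}

All our slices use the following parameters. Take a constant $a\in(0,1/10]$ and a scale $h\in[h_-,h_+]$. Then $q=h/u$ lies between $\max\{\eta,1/K\}$ and $\min\{1,u^{-2}\}$. Choose $j=\max\{1,\lfloor qn/2\rfloor\}$. Since $qn>1$ and $n\geq2$, we have $q/4\leq\kappa\leq\min\{q,1/2\}$. Repeat the slice so that its mass $\mu$ lies in $[a\eta/(2q),a\eta/q]$, which is possible for all large $m$. As $\eta/q=\eps/h\leq1$,
\begin{equation}\label{eq:slice}
\frac h4\leq u\kappa\leq h,\qquad u^2\kappa\leq1,\qquad\frac{a\eps}{2h}\leq\mu\leq a,\qquad\frac{a\eta}8\leq\mu\kappa\leq a\eta .
\end{equation}
We never use more than two repeated slices. By (S2), each peer then touches at most $4a\eta m\leq\eta m$ rows and makes at most that many swaps.

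Write $v_A=n^{-1/2}\sum_{k\in A}e_k$. Then $v^\top v_A=\kappa$ and $\|uv_A\|=u\sqrt\kappa\leq1$. The same holds with the $f_k$ in place of the $e_k$.

\subsubsection{Finalizing the proof}\label{app:final}

Let $N=(W+Z)/2$. Choose $a$ so that, in addition, $W/N+3a\leq1$ and $2a\leq\nu_0$. Put $g=Nau\kappa$, which lies in $[Nah/4,Nah]$.

\head{A gadget within one class} The graph of $\partial F$ over $[-W,W]$ is compact. So there are $z_1\leq z_2\leq z_1+g/3$ in $[-W,W]$, and subgradients $\psi_1\in\partial F(z_1)$, $\psi_2\in\partial F(z_2)$, with $\psi_2-\psi_1=\omega_W(g/3)$. Let $z=z_1-g/3$. For $s\in(0,a]$ and $p\in\{f_0,f\}$, take the slice from
\[
P=(z/N)v+sp\qquad\text{to}\qquad H=(z/N+au)v .
\]
Add correctly linked copies of $JP$, of mass $\mu(1-\kappa)$, and label all rows $+1$.

The $E$-component of $x_A$ is $(z/N)v+auv_A$, and its $U$-component has norm at most $s$. So all rows have norm at most $W/N+3a\leq1$. By (S1), the linked rows are copies of $H=JH$ and equally many copies of $P$ and $JP$. We thus have a gadget of mass at most $2\mu\leq2a$. By (S3) and $u/\sqrt n\leq\xi$:
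\begin{itemize}
\item if $p=f_0$, the linkage is $(\eta,\xi)$-bounded;
\item if $p=f$ and $s\leq au$, it is $(\eta,\xi)$-bounded and $(\xi,\eta m,0)$-local.
\end{itemize}

Suppose that $s\|\tau\|<g/3$. Under $Nv+\tau$, each row $x_A$ has margin greater than $z+2g/3\geq z_2$, so its subgradient is at least $\psi_2$. Each copy of $JP$ has margin less than $z+g/3=z_1$, so its subgradient is at most $\psi_1$. The numbers $p^\top x_A$ are nonnegative with average $(1-\kappa)s$, and $p^\top JP=-s$. Multiplying (\ref{eq:tau}) by $p$ gives
\[
-\lambda p^\top\tau\geq\mu(1-\kappa)s(\psi_2-\psi_1).
\]
Whether or not $s\|\tau\|<g/3$, we conclude that
\begin{equation}\label{eq:key}
\|\tau\|\geq\min\left\{\frac g{3s},\ \frac{\mu s\,\omega_W(g/3)}{2\lambda}\right\}\gtrsim\min\left\{\frac hs,\ \frac{s\,\eps\,\omega_W(h)}h\right\},
\end{equation}
where the last step uses (\ref{eq:subadd}) and (\ref{eq:slice}).

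If $\omega_W(h)>0$, choose $s=a\min\{1,h/\sqrt{\eps\omega_W(h)}\}$. The last minimum in (\ref{eq:key}) is then at least $a$ times the minimum in (\ref{eq:psi}). Lemma \ref{lem:mirror} with $p=f_0$ gives $\M\gtrsim\Psi_W$. If $u\geq1$, then $s\leq au$, and the choice $p=f$ gives $\M_0\gtrsim\Psi_W$.

Suppose that $F$ is not affine on $[-W,W]$. By (\ref{eq:subadd}), $\omega_W(1)>0$ and
\begin{equation}\label{eq:nonaffine}
\omega_W(h)\geq h\,\omega_W(1)/2\qquad(0<h\leq1).
\end{equation}
Taking $h=h_-\geq\eps$ in (\ref{eq:psi}) gives $\Psi_W\gtrsim\eps$. This proves (c), and it proves (b) for such $F$.

\head{A gadget across classes} Suppose now that $F'$ is $B$-Lipschitz on $(-W,W)$, which includes the remaining case of an affine $F$. Since $Z>0$, we have $F'(0)\neq0$. For each $\sigma\in\{-1,1\}$, take the slice from $0$ to $\sigma auf$, with $h=h_-$. Label its row $A$ by $+1$ if $0\in A$, and by $\sigma$ otherwise.

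The rows have norm at most $a$. The linked rows are zero vectors and equally many copies of $(auf,+1)$ and $(-auf,+1)$. So this is a gadget, and its linkage is $(\eta,\xi)$-bounded and $(\xi,\eta m,\eta m)$-local. The contributions of rows with $0\in A$ cancel in the sum
\[
\frac1m\sum_{i\in\mathcal G}y_if^\top x_i=2\mu(1-\kappa)au\kappa\geq a^2\eps/8 .
\]
The margins are $y_i\tau^\top x_i$. If $\|\tau\|<W$, then $|\phi_i-F'(0)|\leq B\|\tau\|$, and multiplying (\ref{eq:tau}) by $f$ gives $(\lambda+B)\|\tau\|\geq|F'(0)|a^2\eps/8$. Otherwise $\|\tau\|\geq W\geq W\eps$. By Lemma \ref{lem:mirror},
\begin{equation}\label{eq:cross}
\M\geq\M_1\gtrsim\eps .
\end{equation}
This completes the proof of (b). \qed

\subsection{Proofs of Theorems \ref{th:svm} and \ref{th:plain}}\label{app:plain}

Let $d_i=\hat x_i-x_i$ and $D=\|\hat\theta-\theta^*\|$. For each $k$,
\[
\av{\|d_i^k\|}\leq2\eta\min\{\xi,1\}\qquad\text{and}\qquad\av{\|d_i^k\|}^2\leq\eta\av{\|d_i^k\|^2}.
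\]
Since $\av{\|d_i\|^2}\leq4$, we obtain $\sum_k\av{\|d_i^k\|}^2\leq4\eps^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:plainL1}
\av{|\theta^\top d_i|}\leq2\eps\|\theta\|\qquad\text{for all }\theta .
\end{equation}

\head{Theorem \ref{th:plain}(a)} From (\ref{eq:stat}) for $\hat S$ and $\av{\|\hat x_i\|}\leq1$, we get $\|\hat\theta\|\leq L/\lambda$. Apply Lemma \ref{lem:basic}(b) with $W=\infty$. By (\ref{eq:plainL1}), $\av{\zeta_i}\leq2\eps L/\lambda$. As $\omega_\infty\leq2L$,
\[
\lambda D^2\leq2L\eps D+2L\min\{rD,\ 2\eps L/\lambda\},
\]
and solving for $D$ gives the first bound. If $\omega_\infty(h)\leq Bh$, the last term can be replaced by $BD\av{\zeta_i}$, which gives the second.

\head{Theorem \ref{th:plain}(b)} Take the slice from $0$ to $auv$, with $a=1/10$ and $h=h_-$. Complete it with correctly linked copies of $v$, and label all rows $+1$. The linkage has the required properties by (S2) and (S3).

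Both $S$ and $\hat S$ lie in $E$ and are invariant under permutations of the $e_k$, so both minimizers are multiples of $v$. The coefficient is $-c_1m_1/(\lambda+2c_2m_2)$, where $m_1$ and $m_2$ are the averages of $v^\top x$ and $(v^\top x)^2$ over the sample concerned. The value $m_1\geq1/2$ is the same for both samples. The value $m_2$ is $1-\mu+\mu a^2u^2\kappa^2$ for $S$ and $1-\mu+\mu a^2u^2\kappa$ for $\hat S$. By (\ref{eq:slice}), both are at most $1$ and they differ by at least $a^3\eta u^2/16$. Hence $D\gtrsim\eta u^2=u\eps$.

\head{Theorem \ref{th:svm}} Here $Z=\lambda^{-1/2}\geq4$, and the claimed rate is $Z\min\{rZ,\sqrt{\eps Z},1\}$.

For the upper bound, note that $-\phi z\leq1$ whenever $\phi\in\partial F(z)$. So (\ref{eq:stat}) gives $\|\hat\theta\|,\|\theta^*\|\leq Z$, and $D\leq2Z$. Lemma \ref{lem:basic}(b) and (\ref{eq:plainL1}) give
\[
\lambda D^2\leq2\eps D+\min\{rD,2Z\eps\}\leq\min\{3rD,\ 6Z\eps\},
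\]
because $\eps\leq r$. Hence $D\leq3Z\min\{rZ,\sqrt{\eps Z},1\}$.

For the lower bound we may assume $\eps Z\leq1$. Otherwise, decrease $\eta$ until $\eps Z=1$, which leaves the claimed rate equal to $Z$ and does not increase $\M$. Use the first gadget of Section \ref{app:final}, now with
\[
W=1,\quad N=Z/2,\quad a=1/10,\quad h=h_-,\quad p=f_0.
\]
Then $W/N+3a\leq1$ and $\omega_W\equiv1$. We check the hypothesis of Lemma \ref{lem:mirror}(a) directly. We have $|\phi_i|\leq1$ and $|z|\leq1+g$. The terms $auv_A$ contribute at most $au\mu\kappa/\sqrt n$ in absolute value to each coordinate of $G$. Also $\mu g\leq a^2N\eps\leq a^2$. Therefore
\[
N\|G\|\leq2\mu(1+g)+\mu g\leq2a+3a^2<1/4 .
\]
Since $\lambda N^2=1/4$ and $\nu\leq1/5$, we get $N\|w\|<1$. So $x=w$ and $\phi=-1$ satisfy the hypothesis.

The first inequality in (\ref{eq:key}) now bounds $\M$ below by an absolute constant times $\min\{Zh/s,\ srZ^2\}$. Choosing $s=a\min\{1,\sqrt{h/(rZ)}\}$ and using $hr=\eps$ gives an absolute constant times $Z\min\{rZ,\sqrt{\eps Z}\}$. \qed

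\subsection{Proof of Theorem \ref{th:local}}\label{app:local}

\head{Part (a)} Since $\av{\|\hat x_i\|^2}=\av{\|x_i\|^2}\leq1$, both objectives are $(\lambda-\beta)$-strongly convex. So $\|\hat\theta-\theta^*\|\leq\|\nabla\ell(\hat S,\theta^*)\|/(\lambda-\beta)$. Write $\theta=\theta^*$, $d_i=\hat x_i-x_i$ and $\chi_y(z)=yF'(yz)$, and fix any unit vector $w$. As $\nabla\ell(S,\theta)=0$,
\begin{align}
m\,w^\top\nabla\ell(\hat S,\theta)&=\sum_i\Big(\chi_{y_i}(\theta^\top\hat x_i)\,w^\top\hat x_i-\chi_{y_i}(\theta^\top x_i)\,w^\top x_i\Big)\nonumber\\
&=\sum_i(a_i\theta+b_iw)^\top d_i+\sum_iR_i ,\label{eq:expand}
\end{align}
where $a_i=\chi'_{y_i}(\theta^\top x_i)\,w^\top x_i$ and $b_i=\chi_{y_i}(\theta^\top x_i)$. Since $\|d_i\|\leq\xi\sqrt K$, Taylor's formula gives
\[
|R_i|\leq\tfrac12B_3|\theta^\top d_i|^2+B_2|\theta^\top d_i|\,|w^\top d_i| .
\]
Each peer alters at most $2T$ rows. So, for every vector $t$,
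\[
\sum_i|t^\top d_i|^2\leq\sum_i\|d_i\|^2\sum_k\|t^k\|^2\,1[d_i^k\neq0]\leq2TK\xi^2\|t\|^2 .
\]
It follows that $\sum_i|R_i|\leq TK\xi^2N(2B_2+B_3N)$.

A swap of peer $k$ adds a vector of norm at most $\xi$ to block $k$ of a row $i$, and subtracts it from block $k$ of a row $i'$. Its contribution to the first sum in (\ref{eq:expand}) is at most
\[
\xi\big(|a_i-a_{i'}|\,\|\theta^k\|+|b_i-b_{i'}|\,\|w^k\|\big).
\]
If $y_i=y_{i'}$, then $\|x_i-x_{i'}\|\leq\xi$ gives $|a_i-a_{i'}|\leq(B_2+B_3N)\xi$ and $|b_i-b_{i'}|\leq B_2N\xi$. Otherwise, these differences are at most $2B_2$ and $2B_1$. Summing over swaps and peers, with $\sum_{k\geq1}\|t^k\|\leq\sqrt K\|t\|$, bounds the first sum by
\[
T\sqrt K\xi^2N(2B_2+B_3N)+2T_+\sqrt K\xi(B_1+B_2N).
\]
Adding the remainders proves (a).

\head{Part (b)} Choose $W\in(0,Z)$ such that $F$ is not affine on $[-W,W]$. If $u\geq1$, parts (a) and (c) of Theorem \ref{th:main} give $\M_\rho\asymp\eps$, because $\Psi_Z\lesssim\eps$.

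Let $u<1$, so that $u=\xi\sqrt K=h_+$. Part (a), with $\beta=0$ and $\|\theta^*\|\leq Z$, gives $\M_\rho\lesssim\eps(u+\rho)$. Conversely, use (\ref{eq:key}) with $p=f$, $h=u$ and $s=au$. Together with (\ref{eq:nonaffine}) it gives
\[
\M_\rho\geq\M_0\gtrsim\min\{1,\eps\,\omega_W(u)\}\gtrsim\eps u.
\]
If $\rho>0$, apply (\ref{eq:cross}) with $\rho\eta$ in place of $\eta$. This leaves $u$ unchanged and uses at most $\rho\eta m$ swaps per peer, so $\M_\rho\gtrsim\rho\eps$.

\head{Part (c)} Let $z_0$ be the kink and take $W\in(|z_0|,Z)$. Then $\omega_W\asymp\omega_Z\asymp1$, and both rates in Theorem \ref{th:main} are of order $\min\{r,\sqrt\eps\}$. That theorem gives the upper bound, and also the lower bound when $u\geq1$.

Let $u<1$. Write $F'_\pm$ for the one-sided derivatives, and $\iota=F'_+(z_0)-F'_-(z_0)>0$. Take $N,a,g$ as in Section \ref{app:final}, with $h=h_-$. By right-continuity of $F'_+$, we may also require $F'_+(z_0+Na)\leq F'_+(z_0)+\iota/2$. Put $z=z_0-g/2$. For $s\in(0,a]$, take the slice from
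\[
P=(z/N)v+sf_0\qquad\text{to}\qquad H=P+auv .
\]
Add correctly linked copies of $JP$ and $JH$, of masses $\mu(1-\kappa)$ and $\mu\kappa$, and label all rows $+1$. Since $u<1$, all norms are at most $W/N+3a\leq1$. By (S1)--(S3), this is a gadget of mass $2\mu$ whose linkage is $(\eta,\xi)$-bounded and $(\xi,\eta m,0)$-local.

Suppose $s\|\tau\|<g/2$. The rows of the slice then have margins above $z_0$, the copies of $JP$ below $z_0$, and the copies of $JH$ below $z_0+Na$. Multiplying (\ref{eq:tau}) by $f_0$ gives
\[
-\lambda f_0^\top\tau\geq\mu s\Big(F'_+(z_0)-(1-\kappa)F'_-(z_0)-\kappa\big(F'_+(z_0)+\iota/2\big)\Big)\geq\mu s\iota/4,
\]
as $\kappa\leq1/2$. In all cases, therefore, $\|\tau\|\gtrsim\min\{h/s,rs\}$. With $s=a\min\{1,\sqrt{h/r}\}$, Lemma \ref{lem:mirror} gives $\M_0\gtrsim\min\{r,\sqrt\eps\}$. \qed

\head{Derivation of (\ref{eq:compare})} Let $K=1$. For observations in the unit ball, the accuracy assumption of \cite[Section 2]{nock18} implies three facts. At every step, each row holds a block within $\xi_0$ of its true one. The anchor blocks of two swapped rows are within $\xi_0$ of each other. The two exchanged blocks are within $\xi_0$ of each other.

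An exchanged block sits in one row before the swap and in the other after it, so the true blocks of these rows are within $2\xi_0$. The linkage is thus $(\sqrt5\xi_0,T,T_+)$-local.

The calibration assumption of \cite[Section 4]{nock18} implies $\lambda+\max\{c_2,0\}\geq4\max\{|c_1|,2|c_2|\}$. With $\beta=\max\{-2c_2,0\}$, this gives $\lambda-\beta\geq3\max\{|c_1|,2|c_2|\}$, and so $N\leq|c_1|/(\lambda-\beta)\leq1/3$. Apply part (a) with $B_1=|c_1|+2|c_2|N$, $B_2=2|c_2|$ and $B_3=0$. The two constants are at most $20/3\leq7$ and $10\sqrt5/9\leq3$.

\subsection{Proofs of Corollaries \ref{cor:rates} and \ref{cor:cons}}\label{app:cor}

\head{Corollary \ref{cor:rates}} If $\omega_Z(h)\leq Bh$, then $\Psi_Z\leq B\eps$, and Theorem \ref{th:main} gives $\M\asymp\eps$.

For the last claim, $\eps h^{\alpha-1}$ is nonincreasing in $h$ and $\sqrt{\eps h^\alpha}$ is nondecreasing. Both equal $h_*=\eps^{1/(2-\alpha)}$ at $h=h_*$. The supremum of their minimum over $[h_-,h_+]$ is therefore
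\[
\min\left\{\eps h_-^{\alpha-1},\ h_*,\ \sqrt{\eps h_+^\alpha}\right\},
\]
which is the stated rate and is at least $\eps$. A kink in $(-Z,Z)$ is the case $\alpha=0$.

\head{Corollary \ref{cor:cons}} Part (a) follows from $|(\tilde\theta-\theta^*)^\top x|\leq\bar D$.

For (b), Lemma \ref{lem:repair} gives $|\ell(S,\theta)-\ell(\tilde S,\theta)|\leq4ZL_Z\eps$ on the ball $\|\theta\|\leq Z$, which contains both minimizers. Hence $\mathcal E\leq8ZL_Z\eps$. If $F'$ is locally Lipschitz, with constant $B$ on $[-Z,Z]$, then $\nabla\ell(S,\theta^*)=0$ gives $\mathcal E\leq(B/2+\gamma\|\Gamma\|)\bar D^2$, and $\bar D=O(\eps)$.

For (c), we use the Rademacher bound for linear classes \cite{bm,kst}. It states that if $\|x\|\leq1$ and $F$ is $L$-Lipschitz on $[-Z,Z]$, then with probability at least $1-\delta$, all $\theta$ with $\|\theta\|\leq Z$ satisfy
\[
\E_{(x,y)}F(y\theta^\top x)\leq\av{F(y_i\theta^\top x_i)}+\frac{ZL}{\sqrt m}\left(2+\sqrt{2\ln(1/\delta)}\right).
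\]
This event does not involve the linkage. Apply it to $\tilde\theta$, whose empirical term is at most $\ell(S,\tilde\theta)=\ell(S,\theta^*)+\mathcal E$. \qed

\end{document}
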